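\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\INF}{\mathsf{Inf}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Thin}{\textsc{Thin}}
\newcommand{\eps}{\epsilon}

\title{Distance-Based Influence in Undirected Networks:\\
Approximation Thresholds and Near-Linear Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distance-based influence of a seed set $S$ is
$\sum_v\alpha(d_{Sv})$, where $\alpha$ is a non-increasing decay
function. Cohen, Delling, Pajor, and Werneck gave a near-linear greedy
algorithm with approximation ratio $1-1/e-\eps$, which is best possible
on directed networks. We show that on undirected networks with fixed
edge lengths the attainable ratio depends on the decay, through
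$c=\inf_x\alpha(3x)/\alpha(x)$.

For every decay function with $c\le1/3$ we give a randomized
near-linear algorithm with ratio $1-(1-c)/e-\eps$. This range includes
harmonic decay, where the ratio is about $0.7547$. When the seeds must
come from a given candidate set, any constant improvement is NP-hard.
For $c>1/3$ we obtain ratio $\max\{1-2/(3e),c\}-\eps$ in near-linear
time, which determines the optimal loss up to a factor $e$. We also
prove that every prefix of the greedy sequence has ratio
$1-1/e+\Omega(c)$. So, unless P${}={}$NP, greedy beats $1-1/e$ by a
constant on these networks whenever any deterministic polynomial-time
algorithm does. With a candidate set and polynomial decay, however,
it misses the optimal ratio.
\end{abstract}

\section{Introduction}

Many measures of the importance of a set of nodes add up a utility that
decreases with the distance from the set. Cohen, Delling, Pajor, and
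Werneck~\cite{CDPW} placed reachability~\cite{KKT}, diffusion with a
deadline, and decaying closeness centrality in one model,
\[
\INF(S)=\sum_{v\in V}\alpha(d_{Sv}),
\]
with threshold, exponential, Gaussian, and polynomial decay as the main
choices of $\alpha$. \emph{Influence maximization} asks for at most $s$
seeds of largest influence.

The function $\INF$ is monotone and submodular, so \textsc{Greedy} has
ratio $1-1/e$~\cite{CFN,NWF}. On directed graphs the problem contains
maximum coverage, and this ratio cannot be improved~\cite{Feige}. Work
on scalable algorithms has therefore kept $1-1/e-\eps$ as its target.
This includes the $\alpha$-SKIM algorithm of~\cite{CDPW} and the
near-linear algorithms for independent cascades~\cite{BBCL,Sed,Zhang}.

On an undirected network, a seed is also somewhat useful to the nodes
that its competitors would have served. Two questions follow. For which
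decay functions does this make the problem easier, and by how much? And
can the better ratio be reached at the speed of the greedy algorithms,
without computing the distance matrix?

Khanna and Lucier~\cite{KL} showed that \textsc{Greedy} beats $1-1/e$
for undirected independent cascades, a model without distances.
Angriman et al.~\cite{Ang} studied group-harmonic centrality, a
non-monotone variant in which the seeds themselves contribute nothing.
On unweighted undirected graphs they proved ratio $(1-1/e)/2$ and
hardness $1-1/(4e)$. Bounds above $1-1/e$ are also known under bounded
curvature and related decompositions~\cite{SVW,SY}. The curvature of
$\INF$, however, can be arbitrarily close to $1$.

The closest techniques come from clustering. Harris et al.~\cite{HLPST}
round a fractional solution so that a client with a full unit of mass
within distance $r$ has expected distance $(1+2/e)r$. For balls with
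arbitrary masses and radii, they lose either a factor $1-1/e$ in
probability or a factor $9$ in distance. Such balls are central here,
because a good seed set may leave most nodes almost unserved.
Cohen-Addad et al.~\cite{CGKLL} combine coverage with a fallback at three
times the distance, in time exponential in the number of centers.
Recent iterative rounding algorithms~\cite{Byrka,HMM} address cost
minimization.

\medskip\noindent{\bf Contributions.}
Throughout, the input is one undirected graph with $n$ nodes, $m$ edges,
and fixed positive lengths. Seeds are taken from a candidate set
$F\subseteq V$; the model of~\cite{CDPW} has $F=V$. We write $\OPT_s$
for the largest influence of $s$ candidates, and
\[
c=\inf_{x:\,\alpha(x)>0}\frac{\alpha(3x)}{\alpha(x)},
\qquad \rho(c)=1-\frac{1-c}{e}.
\]
Threshold, exponential, and Gaussian decay have $c=0$. If $1/\alpha$ is
a polynomial of degree $p\ge1$ with nonnegative coefficients, then
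$c=3^{-p}$. All of these have $c\le1/3$.

\begin{theorem}\label{main}
There is a randomized algorithm with expected running time
$(m+n)(\eps^{-1}\log n)^{O(1)}$ that returns $O(\eps^{-1}\log n)$ seed
sets. With high probability, for every $s\le|F|$ one of them has size at
most $s$ and influence at least
\[
(\rho(c)-\eps)\,\OPT_s\quad\text{if }c\le\tfrac13,\qquad
(\max\{\rho(\tfrac13),c\}-\eps)\,\OPT_s\quad\text{if }c>\tfrac13 .
\]
\end{theorem}

Section~\ref{sec:round} presents the main tool, a rounding that thins a
fractional solution twice. It does not look at $\alpha$, and its
guarantee holds for each node separately. It needs only a short list of
nearby fractional seeds per node, which is what permits near-linear
time. Section~\ref{sec:max} computes the fractional solution from
distance sketches and completes the proof of Theorem~\ref{main}.

The sets in Theorem~\ref{main} need not be nested.
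Section~\ref{sec:greedy} shows that every prefix of an approximate
greedy sequence has ratio at least $1-1/e+c/10^4-\eps$. It also shows
that, with a candidate set and harmonic decay, the ratio of
\textsc{Greedy} is below $0.721$.

Section~\ref{sec:hard} shows that ratio $\rho(c)+\eps$ is NP-hard for
every $\alpha$ when $F$ is part of the input. So Theorem~\ref{main} is
optimal for all $c\le1/3$. For $F=V$ the hardness bound is weaker, but it
still rules out beating $1-1/e$ when $c=0$.

\section{Distance-Based Model}\label{sec:model}

The decay function $\alpha\ge0$ is non-increasing, with $\alpha(0)=1$
and $\alpha(\infty)=0$. In particular $\OPT_s\ge1$. Arithmetic on reals,
sampling, and evaluation of $\alpha$ take unit time. We put
$\kappa=1-c$ and let $B_v(r)$ be the set of nodes within distance $r$
of $v$.

\subsection{Fractional Seed Sets}

Let $K$ be a power of two. A \emph{fractional seed set} of resolution
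$K$ is a set $X$ of $sK$ \emph{atoms}, each of mass $1/K$ and each
located at a candidate. Several atoms may share a location.

The \emph{list} of a node $v$ consists of the $K$ atoms closest to $v$,
ordered by distance and then by index. It is shorter if the component of
$v$ has fewer atoms. The value of $X$ is
\[
L(X)=\sum_vL_v(X),\qquad
L_v(X)=\frac1K\sum_{a\text{ in the list of }v}\alpha(d_{av}).
\]
For $K=1$ this is the influence of the locations of $X$. Let $P_v(r)$
be the prefix of the list that lies in $B_v(r)$, and let
$x_v(r)=|P_v(r)|/K$.

\subsection{Integrating over Radii}

Fix $v$. Let $0=r_1<\dots<r_N$ be the finite distances from $v$ together
with their triples, and put $r_{N+1}=\infty$. Let $\nu$ be the measure
with mass $\alpha(r_i)-\alpha(r_{i+1})$ at $r_i$, so that
$\nu[r_i,\infty)=\alpha(r_i)$. For a random seed set $S$,
\begin{equation}\label{layers}
L_v(X)=\int x_v(r)\,d\nu(r),\qquad
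\E\,\alpha(d_{Sv})=\int\Pr[d_{Sv}\le r]\,d\nu(r).
\end{equation}
For every distance $r$ from $v$, the inequality
$\alpha(3r)\ge c\,\alpha(r)$ reads
\begin{equation}\label{window}
c\,\nu[r,3r)\le\kappa\,\nu[3r,\infty).
\end{equation}

\section{Rounding by Thinning}\label{sec:round}

\subsection{The Thinning Procedure}

The \emph{radius} of a nonempty prefix of the list of $v$ is the
distance from $v$ to its last atom. For $Y\subseteq X$ and a divisor $g$
of $|Y|$, the procedure $\Thin(Y,g)$ is as follows.
\begin{enumerate}
\item Process all prefixes of all lists in order of radius. While the
current prefix contains $g$ ungrouped atoms of $Y$, make $g$ of them a
group.
\item Split the remaining atoms of $Y$ into groups of size $g$
arbitrarily.
\item Return one uniformly random atom of each group, independently.
\end{enumerate}

\begin{lemma}\label{local}
For every $v$ and $r$, fewer than $g$ atoms of $Y\cap P_v(r)$ belong to
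groups that are not contained in $B_v(3r)$.
\end{lemma}
\begin{proof}
After $P_v(r)$ is processed, fewer than $g$ of its atoms in $Y$ are
ungrouped. Each group formed by then lies in a prefix of radius at most
$r$, so its diameter is at most $2r$. If it meets $P_v(r)$, it lies in
$B_v(3r)$.
\end{proof}

For $K\ge2$ our rounding is
\[
Y=\Thin(X,K/2),\qquad S=\Thin(Y,2).
\]
Both calls use the lists of $X$. We call the $2s$ groups of the first
call \emph{cells}, the atoms of $Y$ \emph{finalists}, and the $s$ groups
of the second call \emph{pairs}. We identify $S$ with its set of at most
$s$ locations.

Bundles of mass at least $1/2$, matched greedily, appear in the
$k$-median algorithm of Charikar and Li~\cite{CL}. Here the matching is
made after sampling, and this is what bounds the diameter of a pair.
Letting nearby units compete is also the idea of the local pivotal method
in survey sampling~\cite{GLS}.

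\subsection{One Ball}

Write $\rho_*=\rho(1/3)=1-2/(3e)$.

\begin{lemma}\label{ball}
Fix $v$ and $r$. Let $x=x_v(r)$, $p=\Pr[d_{Sv}>r]$, and
$q=\Pr[d_{Sv}>3r]$. Then $p\le e^{-x}$. If $x\ge0.55$, then also
\[
p+q/2\le1/e+\rho_*(1-x).
\]
\end{lemma}

The proof uses the following inequality, proved in
Appendix~\ref{app:ineq}. For integers $t\ge1$ and $i,j\ge0$, let
\[
f_t(i,j)=2^{1-i-j}\,\mathbf 1[2i+j\le t+1]+2^{-t-j}\,\mathbf 1[i+j\le1].
\]

\begin{lemma}\label{ineq}
Let $I$ be a sum of $t$ Bernoulli variables and $J$ a sum of finitely
many more, all independent. If $\E J\le1$ and
$\mu=\E[I+J]\in[1.1,2]$, then
$\E f_t(I,J)\le2/e+\rho_*(2-\mu)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{ball}]
Let $P=P_v(r)$, and call the other atoms in $B_v(3r)$ the \emph{shell}.
Condition first on $Y$, and suppose that there are $N$ finalists in $P$
and $H$ in the shell. A set of $k$ finalists is missed by $S$ with
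probability $0$ if it contains a pair, and with probability $2^{-k}$
otherwise.

By Lemma~\ref{local}, all but at most one of the finalists in $P$ have
their partner in $B_v(3r)$. So $B_v(3r)$ can be missed only if $N\le1$.
Also, $P$ can be missed only if these partners are all in the shell,
which requires $H\ge N-1$. Hence
\begin{equation}\label{joint}
p\le\E\bigl[2^{-N}\mathbf 1[H\ge N-1]\bigr],\qquad
q\le\E\bigl[2^{-N-H}\mathbf 1[N\le1]\bigr].
\end{equation}
Let $a_i$ and $b_i$ be the fractions of cell $i$ in $P$ and in the shell.
Since $\sum_ia_i=2x$, we have $p\le\prod_i(1-a_i/2)\le e^{-x}$.

For the second bound, generate the position of finalist $i$ from two
independent bits $\xi_i$ and $\zeta_i$, with means $a_i$ and
$b_i/(1-a_i)$. If $a_i=1$, set $\zeta_i=1$. The finalist is in $P$ if
$\xi_i=1$. Otherwise it is in the shell if $\zeta_i=1$, and outside
$B_v(3r)$ if $\zeta_i=0$.

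Condition on all the $\zeta_i$, and let $t$ of them equal $1$. Let $I$ be
the sum of the $\xi_i$ over these $t$ cells and $J$ the sum over the
others. A cell with $\zeta_i=0$ is not contained in $B_v(3r)$, so
Lemma~\ref{local} gives $\E J<1$. Moreover $\E[I+J]=2x\ge1.1$, and so
$t\ge1$. We have $N=I+J$ and $H=t-I$. Thus twice the first integrand
in~\eqref{joint} plus the second equals $f_t(I,J)$. Apply
Lemma~\ref{ineq} and average over the $\zeta_i$.
\end{proof}

\subsection{All Radii Together}

A loss at radius $r$ must be paid for by a gain beyond $3r$, and no gain
may be used twice. We arrange this by comparing level sets.

\begin{theorem}\label{round}
Let $0\le c\le1/3$ be any number with $\alpha(3x)\ge c\,\alpha(x)$ for all
$x$. Then $\E\,\alpha(d_{Sv})\ge\rho(c)L_v(X)$ for every node $v$.
\end{theorem}
\begin{proof}
Let $\rho=\rho(c)$, $h(r)=\Pr[d_{Sv}\le r]$, and
$\Delta(r)=h(r)-\rho\,x_v(r)$. By~\eqref{layers} we need
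$\int\Delta\,d\nu\ge0$. In the notation of Lemma~\ref{ball}, convexity
gives
\begin{equation}\label{chord}
p\le e^{-x}\le1/e+(1-1/e)(1-x).
\end{equation}
For $c=0$ this says that $\Delta\ge0$, so assume $c>0$.

Suppose that $\Delta(r)<0$. The concave function $1-e^{-x}-\rho_*x$ is
nonnegative at $0$ and at $0.55$, so $x>0.55$. Combine the second bound
of Lemma~\ref{ball}, with weight $\beta=2c/\kappa\le1$,
and~\eqref{chord}, with weight $1-\beta$. Since $\beta/3\le c$,
\[
p+\frac c\kappa\,q
\le\frac1e+\Bigl(1-\frac1e+\frac\beta{3e}\Bigr)(1-x)
\le\frac1e+\rho(1-x).
\]
Multiply by $\kappa$ and use $\kappa/e=1-\rho$. This gives
$\kappa\Delta(r)+c(h(3r)-\rho)\ge0$. As $h$ is non-decreasing and
$x_v\le1$,
\begin{equation}\label{repay}
\Delta(r')\ge(\kappa/c)\,|\Delta(r)|\qquad\text{for all }r'\ge3r.
\end{equation}

Fix $\eta>0$, and let $r$ be the least radius with $\Delta(r)<-\eta$, if
there is one. It is a distance from $v$, since $\Delta$ changes only at
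such radii. By~\eqref{repay} and~\eqref{window},
\[
\nu\{\Delta<-\eta\}\le\nu[r,3r)\le\frac\kappa c\,\nu[3r,\infty)
\le\frac\kappa c\,\nu\Bigl\{\Delta>\frac\kappa c\,\eta\Bigr\}.
\]
Integrating over $\eta$ gives $\int\Delta^-d\nu\le\int\Delta^+d\nu$.
\end{proof}

\subsection{Slow Decay}

When $c$ is close to $1$, a second rounding does better. Replace $X$ by
$\Thin(X,2)$, halve $K$, recompute the lists, and repeat until $K=1$.

\begin{theorem}\label{slow}
For every decay function and every node $v$, the resulting set satisfies
$\E\,\alpha(d_{Sv})\ge c\,L_v(X)$.
\end{theorem}
\begin{proof}
Consider one step, from $X$ to $X'$. Let $N=|P_v(r)|$, and let $N'$ of
these atoms survive. Then $\E N'=N/2$ and
$x'_v(r)\ge\bigl(2N'-(2N'-K)^+\bigr)/K$.

The variable $N'$ is a sum of $N$ independent Bernoulli variables with
means in $\{0,\frac12,1\}$. By Hoeffding's comparison, stated in
Appendix~\ref{app:ineq}, $\E(2N'-K)^+$ is at most
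$\phi(N)=\E(2\Bin(N,\frac12)-K)^+$. The sequence $\phi$ is convex and
$\phi(0)=0$. Therefore
\[
\phi(N)\le\frac NK\phi(K)=N\binom K{K/2}2^{-K-1}\le\frac N{\sqrt{2\pi K}}.
\]
The expected loss at radius $r$ is thus at most $x_v(r)/\sqrt{2\pi K}$.
There is no loss if at most $K/2$ pairs meet $P_v(r)$.

Let $r_0$ be the least radius, if any, at which more than $K/2$ pairs meet
$P_v(r_0)$. By Lemma~\ref{local}, at least $K/2$ pairs lie in
$B_v(3r_0)$, so $x_v=x'_v=1$ from $3r_0$ on. All loss is therefore in
$[r_0,3r_0)$. Let $A=\int_{[r_0,3r_0)}x_v\,d\nu$. By~\eqref{window},
$cA\le\kappa(L_v(X)-A)$, that is, $A\le\kappa L_v(X)$. Hence
$\E L_v(X')\ge(1-\kappa/\sqrt{2\pi K})L_v(X)$. Finally,
$\sum_{K=2,4,8,\dots}(2\pi K)^{-1/2}<1$, so the product of these factors
is at least $1-\kappa$.
\end{proof}

\section{Influence Maximization}\label{sec:max}

It remains to find $X$ with $L(X)$ close to $\OPT_s$ and with small
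resolution. The underlying linear program can have $\Theta(n^2)$
coefficients, so we access it only through sketches. We average many seed
sets of size about $\eps s$. At that size, greedy selection loses almost
nothing to overlap. Multiplicative weights~\cite{FS} then spread the sets
over the network.

In this section $\eps\le1/10$, and \emph{near-linear} means expected time
$(m+n)(\eps^{-1}\log n)^{O(1)}$.

\subsection{Items and Sketches}

Let $\tau_i=(1-\eps)^i$ for $0\le i\le i_*$, where $i_*$ is the first
index with $\tau_{i_*}\le\eps/n$, and let $\tau_{i_*+1}=0$. An
\emph{item} $j=(v,i)$, with $i\le i_*$, has weight
$\omega_j=\tau_i-\tau_{i+1}$. A candidate $u$ \emph{covers} it if
$\alpha(d_{uv})\ge\tau_i$. For any item weights $z$, write $z(H)$ for the
total weight covered by a set $H$.

We have $\sum_j\omega_j=n$, and an optimal set $O$ has
$\omega(O)\ge(1-2\eps)\OPT_s$. If $X_j$ is the total mass of the atoms
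that cover $j$, then
\begin{equation}\label{disc}
L(X)\ge\sum_j\omega_j\min\{1,X_j\}.
\end{equation}

Call weights $z\ge0$ \emph{moderate} if the positive ones are within a
factor $e^\Lambda$ of each other, where
$\Lambda=(\eps^{-1}\log n)^{O(1)}$. The next lemma is Cohen's size
estimation method~\cite{Cohen,CK}.

\begin{lemma}\label{sketch}
Given moderate weights $z$ and a set $H$, one can estimate all gains
$z(H\cup\{u\})-z(H)$ in near-linear time. With probability at least
$1-(\eps/n)^C$, for any chosen constant $C$, each estimate lies between
$1-\eps$ times the gain and the gain.
\end{lemma}
\begin{proof}
One Dijkstra search from $H$ finds the covered items, whose weights we set
to zero. Treat each level $i$ separately. Give every node $v$ of positive
weight an exponential rank with rate $z_{(v,i)}$. The least rank among
the nodes $v$ with $\alpha(d_{uv})\ge\tau_i$ is exponential, and its rate
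is the gain of $u$ at level $i$. Averaging $O(\eps^{-2}\log(n/\eps))$
independent copies, inverting, and rescaling gives the estimate. A gain of
zero is detected exactly.

To find the least ranks, run Dijkstra searches in rank order, and prune
each at nodes for which an earlier source is at least as close. If the
sources have weights $z_1,z_2,\dots$ in order of distance from $u$, the
expected number of scans of $u$ is at most
$\sum_lz_l/(z_1+\dots+z_l)\le1+\Lambda+\ln n$.
\end{proof}

\subsection{Small Seed Sets}

Let $k=\lceil\eps s\rceil$ and $M=s/k$, so that $1\le M\le1/\eps$. As in
parallel set cover~\cite{BRS}, we select in random batches and refresh
the estimates only between batches.

\begin{lemma}\label{small}
Given moderate weights $z$, one can find in near-linear time a set $H$ of
at most $k$ candidates with $M\,\E z(H)\ge(1-5\eps)z(O)$.
\end{lemma}
\begin{proof}
Keep a threshold $\theta$, initially $\sum_jz_j$, and a pool $U$,
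initially $F$. Each round does the following.
\begin{enumerate}
\item Estimate all gains, and stop if they are all zero. Delete from $U$
the candidates with estimate below $\theta$.
\item While $U$ is empty, multiply $\theta$ by $1-\eps$ and let $U$ be the
set of all candidates with estimate at least $\theta$.
\item Add $b$ independent uniform draws from $U$ to $H$, stopping after
$k$ draws in total.
\end{enumerate}
For the analysis, replace any inaccurate estimate by the exact gain. By
Lemma~\ref{sketch}, the probability that this changes the run is
negligible compared with the slack in the bounds below.

The threshold takes at most $Q=O((\Lambda+\log(n/\eps))/\eps)$ values.
Put $Q'=Q(1+\ln n)$ and $b=1+\lfloor\eps k/Q'\rfloor$. There are at most
$1+Q'/\eps$ rounds, so the time is near-linear.

A threshold is abandoned only after every candidate has had an estimate
below it. So all gains are at most $\theta/(1-\eps)^2$ at all times.
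Call a draw \emph{stale} if its gain, when it is made, is below $\theta$.
The first draw of a round is never stale. The conditional probability
that another draw is stale is at most the fraction of $U$ that step~1
deletes in the next round; we imagine one more round at the end. For one
value of $\theta$ the pool only shrinks, so these fractions sum to at most
$1+\ln n$. The expected number of stale draws is therefore at most
$(b-1)Q'\le\eps k$.

Suppose that finally $z(H)<z(O)/M$. Then all $k$ draws were made. Before
each of them $z(H)\le2\eps z(O)$, because either $k=1$ or $k\le2\eps s$.
So some member of $O$ had gain at least $(1-2\eps)z(O)/s$, and a draw
that was not stale gained at least $(1-\eps)^2$ times this. In all cases,
with $k'$ stale draws,
\[
z(H)\ge(1-\eps)^2(1-2\eps)(k-k')\,z(O)/s.
\]
Take expectations.
\end{proof}

\subsection{Building the Fractional Solution}

\begin{lemma}\label{frac}
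One can find in near-linear time a fractional seed set $X$ of resolution
$K=O(\eps^{-4}\log n)$ with $\E L(X)\ge(1-O(\eps))\OPT_s$.
\end{lemma}
\begin{proof}
Run $T=\lceil\eps^{-3}\ln n\rceil$ iterations. Let $n_j^t$ be the number
of sets among $H_1,\dots,H_{t-1}$ that cover item $j$, and put
\[
W_j^t=e^{-\eps n_j^t}+\tfrac1n\,e^{-\eps(t-1)/M},\qquad
g_j^t=e^{-\eps n_j^t}/W_j^t .
\]
Obtain $H_t$ from Lemma~\ref{small} with weights $z_j=\omega_jg_j^t$.
These are moderate, since $e^{-\eps T}/2\le g_j^t\le1$.

Let $a_j^t=M$ if $H_t$ covers $j$ and $a_j^t=0$ otherwise. Let
$\ell_j^t=g_j^ta_j^t+1-g_j^t$. Conditioned on the earlier iterations,
\begin{equation}\label{payoff}
\E\sum_j\omega_j\ell_j^t\ge(1-5\eps)z(O)+\sum_j\omega_j(1-g_j^t)
\ge(1-5\eps)\,\omega(O).
\end{equation}

For $y\in[0,1]$ we have $e^{-\eps y}\le1-(1-e^{-\eps})y$. Hence
$W_j^{t+1}\le W_j^t\exp(-(1-e^{-\eps})\ell_j^t/M)$. Also $W_j^1=1+1/n$,
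and $W_j^{T+1}$ is at least each of its two terms. Writing $\bar a_j$ for
the average of the $a_j^t$, we get
\[
\frac1T\sum_t\ell_j^t\le\frac{\eps}{1-e^{-\eps}}
\Bigl(\min\Bigl\{\bar a_j,\,1+\frac{M\ln n}{\eps T}\Bigr\}
+\frac M{\eps Tn}\Bigr)
\le(1+\eps)^2\min\{1,\bar a_j\}+O\Bigl(\frac\eps n\Bigr).
\]
With~\eqref{payoff} and $\OPT_s\ge1$, this gives
$\E\sum_j\omega_j\min\{1,\bar a_j\}\ge(1-O(\eps))\OPT_s$.

Let $K$ be the least power of two with $K\ge T/\eps$. Place
$\lfloor KM/T\rfloor$ atoms at each member of each $H_t$. This uses at
most $sK$ atoms; place the rest arbitrarily. Then
$X_j\ge(1-\eps)\bar a_j$, and~\eqref{disc} completes the proof.
\end{proof}

\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $s$ and compute $X$ by Lemma~\ref{frac}. All lists are found by one
Dijkstra search from all atoms, in which each node accepts and forwards
only the first $K$ distinct atoms that reach it. There are at most $nK$
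prefixes, each of size at most $K$. So both roundings of
Section~\ref{sec:round} take near-linear time.

Run both, evaluate each result by a Dijkstra search, and keep the better
one. Theorem~\ref{round}, applied with $\min\{c,1/3\}$, and
Theorem~\ref{slow} give the claimed ratio in expectation, up to
$O(\eps)$. No outcome exceeds $\OPT_s$, so with probability at least
$\eps$ a run falls short of its expectation by at most $\eps\OPT_s$. The
best of $O(\eps^{-1}\log n)$ runs does so with high probability.

Do this for all budgets $\lceil(1+\eps)^i\rceil\le|F|$. For any $s$, one
such budget $s'$ lies in $[s/(1+\eps),s]$, and submodularity gives
$\OPT_{s'}\ge(s'/s)\OPT_s$. Rescale $\eps$.
\end{proof}

\section{Greedy Sequences}\label{sec:greedy}

A sequence is \emph{$\eps$-greedy} if each seed has marginal influence at
least $1-\eps$ times the largest available one. Such sequences are what
$\alpha$-SKIM is designed to produce~\cite{CDPW}.

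\subsection{A Guarantee for Every Prefix}

The usual analysis is tight only if the greedy seeds take value from all
optimal seeds at the same rate. We show that, when $c>0$, one candidate
can take substantial value from only $O(1/c)$ of them. We have not
optimized the constant.

\begin{theorem}\label{greedy}
Let $\eps\le0.01$. For every decay function and every $s\le|F|$, the
first $s$ seeds of an $\eps$-greedy sequence have influence at least
$(1-1/e+c/10^4-\eps)\OPT_s$.
\end{theorem}
\begin{proof}
Scale $\alpha$ so that $\OPT_s=s$. Let $S_t$ be the first $t$ seeds, and
let $\lambda_t$ be the largest marginal influence given $S_t$, which is
non-increasing in $t$. Put $Z_t=s-\INF(S_t)$,
$\sigma_t=\lambda_t-Z_t/s\ge0$, and $\delta=\frac1s\sum_{t<s}\sigma_t$.
From $Z_{t+1}\le(1-(1-\eps)/s)Z_t-(1-\eps)\sigma_t$ we get
\[
Z_s/s\le(1-1/s)^s+\eps-(1-\eps)\delta/e .
\]
Since $(1-1/s)^s\le(1-1/(3s))/e$, we are done unless $cs\ge1000$ and
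$\delta\le c/1000$. Assume both, and let $w=\lceil cs/80\rceil$. Then
\begin{equation}\label{early}
\max\{\INF(S_w),\,w\lambda_w\}\le\sum_{t<w}\lambda_t\le w+s\delta\le cs/64 .
\end{equation}
In particular $\lambda_w\ge Z_w/s\ge63/64$. Averaging $\lambda_t$ over
the at least $0.08s$ integers in $[0.9s,s-w]$ gives
$\lambda_{s-w}\le e^{-0.891}+\delta/0.08<0.423$. So
$\lambda_w-\lambda_{s-w}\ge0.56$.

View $\INF(S)$ as the measure of the covered \emph{points} $(v,\tau)$,
those with $0<\tau\le\alpha(d_{Sv})$. Let $O$ be optimal with $|O|=s$.
Split the points covered by $O$ into sets $E_o$, according to the seed
$o\in O$ nearest to $v$. Let $m_o(t)$ be the measure of the part of $E_o$
not covered by $S_t$. Then $m_o(t)\le\lambda_t$ and
$\sum_o(\lambda_t-m_o(t))\le s\sigma_t$.

Let $D_o$ consist of the points of $E_o$ with the smallest values of
$\tau$, of total measure $1/8$. If $E_o$ has smaller measure, let
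$D_o=E_o$. Say that a candidate $u$ \emph{reaches} $o$ if it covers a
point $(v,\tau)\in E_o\setminus D_o$. In that case, for every
$(v',\tau')\in D_o$, the function $\alpha$ is at least $\tau'$ at each of
$d_{uv}$, $d_{vo}$, and $d_{ov'}$. Hence $\alpha(d_{uv'})\ge c\tau'$. So
$u$ covers the set $D'_o=\{(v',c\tau'):(v',\tau')\in D_o\}$, of measure
$c/8$.

The sets $D'_o$ are disjoint. Call $o$ \emph{spoiled} if $S_w$ covers
measure at least $c/16$ of $D'_o$. By~\eqref{early}, at most $s/4$ members
of $O$ are spoiled. A candidate reaches at most $16\lambda_w/c$ unspoiled
members, so any $w$ candidates reach at most $s/4$ of them. Thus, for each
$t\le s-w$, at least $s/2$ members $o$ are not reached by
$S_{t+w}\setminus S_t$. For these,
\[
\lambda_t-\lambda_{t+w}\le(\lambda_t-m_o(t))+(m_o(t)-m_o(t+w)),
\]
and the last difference counts only points of $D_o$. Sum over these $o$
and over $0\le t\le s-w$. Each point of $D_o$ is counted at most $w$
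times, so
\[
\frac s2\,w\,(\lambda_w-\lambda_{s-w})\le s^2\delta+\frac{ws}8 .
\]
This gives $\delta\ge0.155\,w/s>c/1000$, a contradiction.
\end{proof}

\subsection{Greedy Is Not Optimal}

\begin{theorem}\label{gap}
Let $\alpha(x)=(1+x)^{-p}$ with $p>0$, so that $c=3^{-p}$. With a
candidate set, the worst-case ratio of exact \textsc{Greedy} is at most
$(e-1)/(e-c)$, which is less than $\rho(c)$.
\end{theorem}
\begin{proof}
The candidates are $o_1,\dots,o_s$ and $g_1,\dots,g_s$. Let $\beta=1-1/s$
and $0<\kappa'<\kappa$. For all $i,j$, join
$\lceil R\beta^{j-1}/(s\,\alpha(D))\rceil$ new nodes to both $o_i$ and
$g_j$ by edges of length $D$. Each is at distance $3D$ from all other
candidates. Attach $\lceil R\kappa'\beta^s/\alpha(1)\rceil$ leaves to each
$o_i$ by edges of length $1$. We compute influence in units of $R$, in
the limit $R,D\to\infty$. Let $W=s(1-\beta^s)$.

Given $g_1,\dots,g_{j-1}$, the gain of $g_l$ is $\kappa\beta^{l-1}$ for
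$l\ge j$. The gain of $o_i$ is
$\kappa(\beta^{j-1}-\beta^s)+\kappa'\beta^s<\kappa\beta^{j-1}$. When $j=1$,
every gain has the additional term $cW$. So \textsc{Greedy} selects
$g_1,\dots,g_s$, with influence $W$. The $o_i$ together have influence
$W+\kappa's\beta^s$. Let $\kappa'\to\kappa$ and $s\to\infty$.
\end{proof}

\section{Hardness}\label{sec:hard}

We use the standard reduction for metric facility location~\cite{GK}. Let
$c_2=\inf_x\alpha(2x)/\alpha(x)$. Since $c_2^2\le c\le c_2$, the two
constants vanish together.

\begin{theorem}\label{hard}
Fix a decay function and $\eps>0$. It is NP-hard to approximate influence
maximization on undirected networks within $\rho(c)+\eps$ when $F$ is part
of the input, and within $\rho(c_2)+\eps$ when $F=V$. This holds even if
all edges have the same length.
\end{theorem}
\begin{proof}
Fix a small $\eta>0$. Given a set system on $N$ elements, it is NP-hard to
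decide whether some $s$ sets cover all elements or any $s$ sets cover at
most $(1-1/e+\eta)N$ of them~\cite{Feige}.

We may assume $c<1$. Choose $x>0$ with $\alpha(x)>0$ and
$\alpha(3x)\le(c+\eta)\alpha(x)$. Form the incidence graph with $R$ copies
of each element and edges of length $x$, and let $F$ be the set nodes. A
polynomially large $R$ makes the number of set nodes at most
$\eta RN\alpha(x)$.

In the first case $\OPT_s\ge RN\alpha(x)$. In the second case every copy
of an uncovered element is at distance at least $3x$ from the seeds, so
$\OPT_s\le(\rho(c)+O(\eta))RN\alpha(x)$.

For $F=V$, choose $x$ according to $c_2$. Apart from at most $s$ copies
that are seeds themselves, every copy of an uncovered element is at
distance at least $2x$ from the seeds. The same calculation applies.
\end{proof}

\section{Conclusion}

On undirected networks with fixed lengths, and barring efficient
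algorithms for NP, the ratio $1-1/e$ can be beaten by a constant exactly
when $c>0$. For $c\le1/3$ and a given candidate set, the best ratio is
$1-(1-c)/e$, and near-linear time suffices to approach it. The exponent in
our polylogarithmic factor is large, and we have not implemented the
algorithm.

Three questions remain open. We did not determine the exact ratio for
$c>1/3$, where the optimal loss lies between $(1-c)/e$ and $1-c$. For
$F=V$ and harmonic decay, the best ratio lies between $1-2/(3e)$ and
$1-1/(2e)$. Finally, our proofs use a single metric, and do not cover the
multiple instances and random edge lengths of~\cite{CDPW}.

\appendix
\section{Proof of Lemma~\ref{ineq}}\label{app:ineq}

We use Hoeffding's comparison~\cite{Hoef}: if $I$ is a sum of $t$
independent Bernoulli variables and $\phi$ is a convex sequence, then
$\E\phi(I)\le\E\phi(\Bin(t,\E I/t))$. For bounded $\phi$, padding with
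zeros and letting $t\to\infty$ gives the same bound with a Poisson
variable.

Put $A=\E I$, $z=\E J$, $w=e^{-z/2}\in[e^{-1/2},1]$, and
$R(\mu)=2/e+\rho_*(2-\mu)$. Then $\E2^{-J}\le w$ and $\Pr[J=0]\le w^2$.
The function $R$ is affine, with
\[
R(1)>1.49,\qquad R(1.1)>1.415,\qquad R(2)>0.7357.
\]

\paragraph{The case $t=1$.}
The sequence $f_1(0,\cdot)=(\frac52,\frac54,\frac12,0,\dots)$ is convex,
and $f_1(1,j)=\frac32\mathbf 1[j=0]$. With $Q=1+\frac54z+\frac14z^2$, the
Poisson comparison gives
\[
\E f_1\le e^{-z}\bigl(\tfrac32+(1-A)Q\bigr)
=e^{-z}\bigl(\tfrac32+zQ\bigr)-(\mu-1)e^{-z}Q.
\]
On $[0,1]$, the cubic Taylor polynomial of $e^z$ gives
$\frac32+zQ\le\frac32e^z$, and $e^z\le1+z+(e-2)z^2$ gives $Q\ge0.9e^z$.
So $\E f_1\le1.5-0.9(\mu-1)$. This is below $R(\mu)$ at $\mu=1.1$ and at
$\mu=2$.

\paragraph{The case $t=2$.}
For $i=0,1,2$, the values $\E f_2(i,J)$ are at most $\frac94w$,
$w+\frac14w^2$, and $0$. Since $w\ge\frac12$, they are at most
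$\frac94w-bi$, where $b=\frac54w-\frac14w^2\ge\max\{w,0.666\}$. As
$A=(1-z)+(\mu-1)$,
\[
\E f_2\le(\tfrac54+z)e^{-z/2}-0.666(\mu-1)\le1.375-0.666(\mu-1).
\]
Here we used that the first term is largest at $z=3/4$. The bound is below
$R(\mu)$ at $\mu=1$ and at $\mu=2$.

\paragraph{The case $t\ge3$.}
Let $\theta=2^{-t}$. Then $\E f_t(i,J)\le u_i$, where
\[
u_0=(2+\theta)w,\qquad u_1=w+\theta w^2,\qquad
\begin{cases}
u_2=w^2/2,\ u_3=0&\text{if }t=3,\\
u_i=2^{1-i}w\text{ for }i\ge2&\text{if }t\ge4.
\end{cases}
\]
The sequence $u_i$ is convex. Hence
$\E f_t\le U(A,z):=\E u_{\Bin(t,A/t)}$, and $U$ is convex in $A$. It
suffices to show that $U(1-z,z)\le R(1)$ and $U(2-z,z)\le R(2)$.

For the first bound, $u_i\le(1+\theta)2^{1-i}w$ gives
$U(1-z,z)\le\frac94e^{-1/2}<1.37$.

For the second, we show that $U(2-z,z)$ is non-decreasing in $z$. Let
$a=(2-z)/t\ge1/t$ and $v_i=-du_i/dz$. The derivative is the expectation,
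over $i\sim\Bin(t-1,a)$, of
\[
u_i-u_{i+1}-(1-a)v_i-a\,v_{i+1}.
\]
For $i=0$ this is nonnegative, because $u_0-u_1\ge w$ and
$(1-a)v_0+av_1\le w(1+\theta-a/2)\le w$. For $i\ge1$ it is nonnegative
because $u_i-u_{i+1}\ge v_i\ge v_{i+1}$. The first of these inequalities
is an equality, except for $t=3$ and $i=1$, where it reads
$w-\frac38w^2\ge\frac12w+\frac18w^2$.

It remains to evaluate $U(1,1)$. For $t=3$ and $t=4$ it equals,
respectively,
\[
\tfrac{29}{27}e^{-1/2}+\tfrac16e^{-1}<0.713,\qquad
\tfrac{4883}{4096}e^{-1/2}+\tfrac{27}{1024}e^{-1}<0.733.
\]
For $t\ge5$, use $u_i\le(1+\theta w)2^{1-i}w$ to get
\[
U(1,1)\le2e^{-1/2}\bigl(1+\theta e^{-1/2}\bigr)\Bigl(1-\frac1{2t}\Bigr)^t
\le\frac2e\exp\Bigl(\frac{e^{-1/2}}{2^t}-\frac1{8t}\Bigr)\le\frac2e .
\]
This completes the proof. \qed

\end{document}
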